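# Jointly Trained Attention Need Not Maximize the Token Margin: Sharp Thresholds for the Regularization Path and Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

With a fixed prediction head, training softmax attention favors a hard-margin SVM that separates selected tokens from the rest. When the head is trained too, the general evidence for this bias comes from a regularization path, under a label-margin condition and with head radius $r=\exp(\Theta(R))$, where $R$ is the attention radius. We determine how far this result extends, for every $\ell_p$ geometry. First, we show that the worst-case threshold for $(\log r)/R$ is exactly the optimal token margin. Below it, the outcome on a given dataset is governed by the maximum-entropy multiplier of the label SVM. Second, we show that the conclusion fails for joint mirror descent, including gradient descent. On a family of four-sample datasets satisfying the same condition, from every initialization and for all constant stepsizes, the loss vanishes and attention selects the right tokens. However, the attention weights converge in direction to a different SVM, whose two constraints have levels $1$ and $p$. Its token margin can be an arbitrarily small fraction of the optimum.

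## 1 Introduction

An attention layer learns which tokens to read, and a prediction head learns what to do with them. Many key-query matrices select the same tokens on the training set, so the behavior on new inputs depends on which matrix the optimizer prefers. For a fixed head, Tarzanagh et al. (2023a,b) proved that gradient descent (GD) converges locally to a max-margin token separator. Julistiono et al. (2026) extended this to mirror descent (MD) with an $\ell_p$ potential.

For joint training of the head $v$ and the key-query matrix $W$, Tarzanagh et al. (2023a) and Julistiono et al. (2026, Appendix F) minimize the logistic loss subject to $\|v\|\le r$ and $\|W\|\le R$. They assume that any attention paid to unselected tokens reduces the label margin proportionally, and they conclude that both parameters approach their SVM directions. Julistiono et al. impose $r=\exp(\Theta(R))$. They argue from their proof that this growth is needed, but give no lower bound. They also introduce the algorithm $\ell_p$-JointGD and observe the same two limits experimentally. We ask whether the exponential growth can be weakened, and whether the theorem holds for the algorithm.

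### 1.1 Contributions

**A Sharp Threshold for the Joint Regularization Path.** Let $\Xi$ be the optimal token margin, and suppose $(\log r)/R\to\rho$. Theorem 1 applies to every dataset satisfying the label-margin condition. Above an upper critical rate, the path attains margin $\Xi$. Below a lower critical rate, it attains exactly $\rho$. A positive upper rate equals the lower one unless an exact cancellation occurs. Theorem 2 gives datasets on which both equal $\Xi$. Thus exponential growth is necessary, and $r=\exp(\Theta(R))$ suffices in general only when the hidden constant is at least $\Xi$. If the label SVM has a unique multiplier, no relation between the radii is needed (Corollary 1).

**A Different Implicit Bias for $\ell_p$-JointGD.** Theorem 3 determines the limit of the discrete algorithm on the same datasets, for every initialization and all stepsizes. One logit gap stays at $\log\|v\|$, while the other is driven to at least about $p\log\|v\|$. Damping the attention stepsize by $(\log k)^{-\gamma}$, with $0\le\gamma<p$, restores the max-margin limit on the whole family exactly when $\gamma\ge p-1$.

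**No Approximate Margin Guarantee.** Every direction with positive token margin lies in an open half-space determined by the max-margin solution. Theorem 4 shows that, in the single-query model, every direction in this half-space is the limit of $\ell_p$-JointGD on some dataset with that solution.

### 1.2 Additional Related Work

**Joint Training of Attention.** Tarzanagh et al. (2023a) also derive a relaxed token SVM for the case where some inputs are not support vectors of the head. In our examples every input is a support vector and the unrelaxed condition holds. Vasudeva et al. (2024) prove joint convergence to the two SVMs for normalized GD with decaying stepsizes on a Gaussian data model. Magen et al. (2024) study benign overfitting, for two GD steps and for norm-constrained maximizers of the smallest label margin. Varre et al. (2026) show that a value-softmax model becomes one-hot under gradient flow. Vashisht and Ramaswamy (2026) show that faster query-key learning sharpens attention. To our knowledge, no earlier work gives a lower bound on $r$ or a failure of joint training under the label-margin condition.

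**Regularization Paths and Descent Methods.** For linear classifiers, GD and MD converge to max-margin directions (Soudry et al., 2018; Sun et al., 2022), and GD follows the regularization path (Ji et al., 2020). That exponential penalties select an entropy-optimal multiplier is known from linear programming (Cominetti and San Martín, 1994), and Lemma 2 adapts this idea. The first step in the proof of Theorem 1, which covers $\rho\ge\Xi$, is the comparison argument of Tarzanagh et al. (2023a) and Julistiono et al. (2026).

## 2 Preliminaries

**Notations.** Fix $p\in(1,\infty)$ and $q=p/(p-1)$. For vectors and matrices, $\|\cdot\|$ and $\|\cdot\|_*$ are the entrywise $\ell_p$ and $\ell_q$ norms. The mirror map $J(x)=\operatorname{sign}(x)|x|^{p-1}$ and its inverse $J_*(x)=\operatorname{sign}(x)|x|^{q-1}$ act entrywise. The positive constants $c,C$ may change between occurrences, and $f\asymp g$ means $cg\le f\le Cg$.

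**Attention-based empirical risk minimization.** The data are $(X_i,y_i,z_i)_{i=1}^n$, with $X_i\in\mathbb R^{T\times d}$, $y_i\in\{\pm1\}$ and $z_i\in\mathbb R^d$. With $\sigma$ the softmax and $l(t)=\log(1+e^{-t})$, set

$$x_i(W)=y_iX_i^\top\sigma(X_iWz_i),\qquad \mathcal L(v,W)=\frac1n\sum_{i=1}^n l\big(v^\top x_i(W)\big).$$

The joint regularization path consists of the solutions of

$$\min\ \mathcal L(v,W)\quad\text{subj. to}\quad\|v\|\le r,\ \ \|W\|\le R.\tag{JointRP}$$

**Mirror descent.** For $\eta_v,\eta_W>0$ and $\gamma\in[0,p)$, let $\eta_W(k)=\eta_W\log^{-\gamma}(k+2)$ and

$$\begin{aligned}J(v(k+1))&=J(v(k))-\eta_v\nabla_v\mathcal L(v(k),W(k)),\\ J(W(k+1))&=J(W(k))-\eta_W(k)\nabla_W\mathcal L(v(k),W(k)).\end{aligned}\tag{JointGD}$$

The case $\gamma=0$ is $\ell_p$-JointGD, which is GD when $p=2$.

**The token SVM.** Fix token indices $(\alpha_i)_{i=1}^n$. For $t\ne\alpha_i$, let $A_{it}=(X_{i\alpha_i}-X_{it})z_i^\top$. The token margin and the leaked attention are

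$$m(W)=\min_{i,\,t\neq\alpha_i}\langle A_{it},W\rangle,\qquad \varepsilon(W)=\max_i\big(1-\sigma(X_iWz_i)_{\alpha_i}\big).$$

Let $W_{\rm mm}=\arg\min\{\|W\|:m(W)\ge1\}$ and $\Xi=1/\|W_{\rm mm}\|$. Then $\Xi W_{\rm mm}$ is the unique maximizer of $m$ on the unit ball.

**The label SVM.** By the minimax theorem, the label margin satisfies

$$\Gamma(W):=\max_{\|v\|\le1}\min_i v^\top x_i(W)=\min_{\pi}\Big\|\sum_i\pi_ix_i(W)\Big\|_*,$$

where $\pi$ ranges over probability vectors. Let $\Gamma$ be the same quantity for the selected tokens $x_i^\circ=y_iX_{i\alpha_i}$. For these tokens, let $u$ be the maximizing head and $\Pi$ the set of minimizing $\pi$, called multipliers. When $\Gamma>0$, the vector $u$ is unique.

The following is the hypothesis of the joint theorem of Julistiono et al. (2026); see their Assumption 2.

**Assumption 1.** The token SVM is feasible, $\Gamma>0$, and there is $\nu>0$ such that $\Gamma(W)\le\Gamma-\nu\,\varepsilon(W)$ for all $W$.

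## 3 Limits of Max-Margin Token Selection under Joint Training

### 3.1 Critical Rates of the Regularization Path

Assumption 1 says that a leak hurts the worst input. The loss, however, averages over inputs, and a leak of size $1/r$ can help on average. The next definition identifies the relevant average.

**Definition 1 (Critical Rates).** Let $\pi^\star$ be the element of $\Pi$ with the largest Shannon entropy. Let $g_{it}=y_iu^\top(X_{i\alpha_i}-X_{it})$ be the score gaps, and put

$$G(W)=\sum_{i,\,t\ne\alpha_i}\pi^\star_i\,g_{it}\,e^{m(W)-\langle A_{it},W\rangle},$$

$$\rho(\kappa)=\lim_{M\to\infty}\sup\Big\{\frac{m(W)}{\|W\|}:\ m(W)\ge M,\ G(W)\le\kappa\Big\},$$

with $\sup\emptyset=-\infty$. The critical rates are $\rho_-=\sup_{\kappa<0}\rho(\kappa)$ and $\rho_+=\inf_{\kappa>0}\rho(\kappa)$. They satisfy $\rho_-\le\rho_+\le\Xi$.

**Theorem 1 (Phase Transition).** *Suppose Assumption 1 holds. Let $r,R\to\infty$ with $(\log r)/R\to\rho\in[0,\infty]$, and let $(v,W)$ be any solutions of (JointRP). Then $v/r\to u$ and $m(W)\ge\min\{\Xi R,\log r\}-O(1)$. Moreover:*

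1. *If $\rho\ge\Xi$ or $\rho>\rho_+$, then $W/R\to\Xi W_{\rm mm}$.*
2. *If $\rho<\rho_-$, then $m(W)=\log r+O(1)$. In particular, $m(W/R)\to\rho<\Xi$.*

**Remark 1.** For $D$ with $m(D)>0$, let $F(D)$ be the set of pairs $(i,t)$ attaining $m(D)$, and put

$$\kappa(D)=\inf_V\frac{\sum_{F(D)}\pi_i^\star g_{it}e^{-\langle A_{it},V\rangle}}{\sum_{F(D)}e^{-\langle A_{it},V\rangle}}.$$

This quantity takes finitely many values. If none is zero and $\rho_+>0$, then $\rho_-=\rho_+$ (see Appendix B).

**Corollary 1.** *Suppose Assumption 1 holds, and either $\Pi$ is a single point or all $g_{it}\ge0$. Then $(v/r,W/R)\to(u,\Xi W_{\rm mm})$ however $r$ and $R$ tend to infinity.*

A counterexample must therefore have several multipliers and a token that outscores the selected one. Four samples suffice.

**Definition 2 (Four-Sample Family).** Take $b,a_1,a_2,z\in\mathbb R^d$, with $z\ne0$ and $a_1,a_2$ linearly independent. All samples have query $z$ and $\alpha_i=1$.

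| $i$ | $y_i$ | $X_{i1}$ | $X_{i2}$ |
|---|---|---|---|
| $1$ | $+1$ | $b$ | $b-a_1$ |
| $2,3$ | $-1$ | $-b$ | $-b-a_1$ |
| $4$ | $+1$ | $b$ | $b-a_2$ |

With $K=\{b+t_1a_1+t_2a_2:|t_1|,|t_2|\le1\}$, we require

$$x'^\top J_*(x)>0\ \ \text{for all }x\in K,\ x'\in K\cup\{a_1,a_2\},\qquad \beta:=\frac{a_2^\top J_*(a_1)}{\|a_1\|_*^q}>1.\tag{1}$$

These conditions are open in $(b,a_1,a_2,z)$. If $\beta>1$, the first holds for $b=Na_1$ with $N$ large, because $K/N$ shrinks to $\{a_1\}$. One can view $\pm b$ as two keywords and $-a_1$ as a positional encoding, so that the first three inputs repeat their keyword.

On this family, write $A_j=a_jz^\top$, $m_j=m_j(W)=\langle A_j,W\rangle$ and $s_j=1/(1+e^{m_j})$. Then $m=\min\{m_1,m_2\}$ and

$$x_1=b-s_1a_1,\qquad x_2=x_3=b+s_1a_1,\qquad x_4=b-s_2a_2.\tag{2}$$

**Lemma 1.** *Every dataset in Definition 2 satisfies Assumption 1. Furthermore, $W_{\rm mm}=J_*(A_1)/\|A_1\|_*^q$, $m_2(W_{\rm mm})=\beta$, and $\rho_-=\rho_+=\Xi=\|A_1\|_*$.*

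**Theorem 2 (Sharp Threshold).** *In the setting of Theorem 1, take any dataset from Definition 2. Then $W/R\to\Xi W_{\rm mm}$ if and only if $\rho\ge\Xi$. For $\rho<\Xi$,*

$$W/R\to V_\rho:=\arg\max\{m_2(V):\|V\|\le1,\ m_1(V)=\rho\},$$

*and this limit has norm $1$ and token margin $\rho$.*

In particular, subexponential growth of $r$ gives a limit with zero token margin. A relation between the radii is thus needed even in the Euclidean setting of Tarzanagh et al. (2023a).

### 3.2 Training Dynamics of Joint Mirror Descent

The algorithm chooses its own relation between $\|v\|$ and $\|W\|$. Its limit solves the following problem.

**Definition 3 (Two-Level SVM).** For a dataset from Definition 2 and $P>0$, let

$$U_P=\arg\min\|U\|\quad\text{subj. to}\quad m_1(U)=1,\quad m_2(U)\ge P.$$

By Lemma 1, $U_P$ is parallel to $W_{\rm mm}$ if and only if $P\le\beta$.

**Theorem 3 (Global Convergence to the Two-Level SVM).** *Take any dataset from Definition 2, any $\eta_v,\eta_W>0$, any $\gamma\in[0,p)$ and any initialization. Put $P=p-\gamma$. The iterates of (JointGD) satisfy*

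$$\mathcal L(v(k),W(k))\to0,\quad\ \varepsilon(W(k))\to0,\quad\ \frac{v(k)}{\|v(k)\|}\to u,\quad\ \frac{W(k)}{\|W(k)\|}\to\frac{U_P}{\|U_P\|}.$$

*Also $\|v(k)\|\asymp\log k$. If $P>1$, in particular for constant stepsizes, then $W(k)/\log\log k\to U_P$.*

So $\ell_p$-JointGD misses the max-margin direction whenever $1<\beta<p$. Every $\beta>1$ occurs in the family, so damping repairs all of these datasets exactly when $\gamma\ge p-1$.

To see where the two levels come from, let $r=\|v\|$ and $\xi=s_1a_1^\top v$. The first three samples contribute a loss nearly proportional to $e^\xi+2e^{-\xi}$. The label margin is best at $\xi=0$, but this loss is smallest at $\xi=\frac12\log2$. Hence $s_1$ is held at order $1/r$, and $m_1\approx\log r$.

The fourth sample always pushes $m_2$ upward. Its gradient in $W$ is about $re^{-m_2}$ times the gradient in $v$, and the gradients in $v$ add up to $\|J(v)\|_*=r^{p-1}$. The push is therefore effective until $r^pe^{-m_2}\approx1$. The proof uses barriers for $m_1$ in place of a descent inequality, which is why it needs no stepsize restriction.

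**Example 1.** Let $p=2$, $z=e_1$, $b=(4,0)$, $a_1=(1,0)$ and $a_2=(1.5,0.1)$. Points of $K$ have first coordinate at least $1.5$ and second coordinate in $[-0.1,0.1]$, so (1) holds. The nonzero column of $W_{\rm mm}$ is $(1,0)$, while that of $U_2$ is $(1,5)$. GD therefore attains only $1/\sqrt{26}$ of the optimal token margin. On a new input with tokens $(4,0)$ and $(-4,2)$, the max-margin model predicts $+1$, while the GD iterates eventually predict $-1$.

**Remark 2.** Suppose $P>\beta$ and let $\rho=1/\|U_P\|<\Xi$. Theorem 3 gives $\log\|v(k)\|/\|W(k)\|\to\rho$. Since $\rho U_P$ is feasible in the definition of $V_\rho$, we have $m_2(V_\rho)\ge\rho P$. Uniqueness of $U_P$ then gives $V_\rho=\rho U_P$. The algorithm thus has the same limit as a regularization path whose rate is below the threshold.

Finally, we ask how far the limit can be from $W_{\rm mm}$. By the KKT conditions, $J(W_{\rm mm})$ is a nonzero nonnegative combination of the $A_{it}$. Every $D$ with $m(D)>0$ therefore satisfies $\langle J(W_{\rm mm}),D\rangle>0$. For the common query $z=e_1$, where only the first column of $W$ is trained, there is no further restriction.

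**Theorem 4 (Every Direction in the Half-Space Occurs).** *Let $w_0\ne w$ be unit vectors in $\mathbb R^d$ with $\zeta:=J(w_0)^\top w>0$. There is a dataset satisfying Assumption 1, with $W_{\rm mm}=w_0e_1^\top$ and $\Xi=1$, on which $\ell_p$-JointGD satisfies*

$$W(k)/\|W(k)\|\to we_1^\top$$

*for every initialization and all constant stepsizes. The token margin of this limit is $\zeta$.*

Already for $d=2$, the number $\zeta$ can take any value in $(0,1)$.

## 4 Conclusion and Future Work

Under Assumption 1, the joint regularization path is guaranteed to maximize the token margin exactly when $\log r\ge(\Xi-o(1))R$. Joint mirror descent can fall below this threshold, and it is guaranteed no positive fraction of the optimal margin.

Our examples are stable under changes of their four defining vectors, but they rely on a shared keyword and a repeated token difference. Corollary 1 shows that some degeneracy is unavoidable for the path. Our statements are also asymptotic, and $\|W(k)\|$ grows only like $\log\log k$. It would be useful to know how soon the two levels appear with normalized gradients.

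## References

R. Cominetti and J. San Martín. Asymptotic analysis of the exponential penalty trajectory in linear programming. *Mathematical Programming*, 1994.

Z. Ji, M. Dudík, R. E. Schapire, and M. Telgarsky. Gradient descent follows the regularization path for general losses. *COLT*, 2020.

A. K. Julistiono, D. A. Tarzanagh, and N. Azizan. Optimizing attention with mirror descent: Generalized max-margin token selection. *JMLR*, 27, 2026. arXiv:2410.14581.

R. Magen, S. Shang, Z. Xu, S. Frei, W. Hu, and G. Vardi. Benign overfitting in single-head attention. arXiv:2410.07746, 2024.

D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 19, 2018.

H. Sun, K. Ahn, C. Thrampoulidis, and N. Azizan. Mirror descent maximizes generalized margin and can be implemented efficiently. *NeurIPS*, 2022.

D. A. Tarzanagh, Y. Li, X. Zhang, and S. Oymak. Max-margin token selection in attention mechanism. *NeurIPS*, 2023a. arXiv:2306.13596.

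D. A. Tarzanagh, Y. Li, C. Thrampoulidis, and S. Oymak. Transformers as support vector machines. arXiv:2308.16898, 2023b.

A. Varre, M. Rofin, and N. Flammarion. Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248, 2026.

R. Vashisht and H. G. Ramaswamy. Faster query-key learning sharpens attention in self-attention models. arXiv:2608.06776, 2026.

B. Vasudeva, P. Deora, and C. Thrampoulidis. Implicit bias and fast convergence rates for self-attention. arXiv:2402.05738, 2024.

## Appendix A. Auxiliary Lemmas

### A.1 Additional Notations

Let $B=\max_{i,t}\|X_{i\alpha_i}-X_{it}\|_*$. The softmax formula gives

$$\frac{1}{1+e^{m(W)}}\le\varepsilon(W)\le Te^{-m(W)},\qquad\|x_i(W)-x_i^\circ\|_*\le B\varepsilon(W).\tag{3}$$

Let $G_\pi$ denote $G$ with $\pi$ in place of $\pi^\star$. As $m(W)\to\infty$, token $t\neq\alpha_i$ receives attention $(1+o(1))e^{-\langle A_{it},W\rangle}$. Hence, if also $\pi'\to\pi$ and $u'\to u$,

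$$\sum_i\pi_i'\,u'^\top\big(x_i^\circ-x_i(W)\big)=e^{-m(W)}\big(G_\pi(W)+o(1)\big).\tag{4}$$

The logistic loss satisfies $l(t)\le e^{-t}$ for all $t$, and $l(t)\ge e^{-t}/2$ for $t\ge0$. Since $0\le l''\le|l'|\le l$,

$$l(t-h)\ge e^{-|h|}l(t),\qquad 0\le l(t-h)-l(t)-|l'(t)|h\le|l'(t)|h^2e^{|h|}.\tag{5}$$

### A.2 Lemma for Analyzing the Hard-Attention Objective

Let $v^\circ$ minimize $\frac1n\sum_il(v^\top x_i^\circ)$ over $\|v\|\le r$, with value $\mathcal L^\circ$. Put

$$t_i=v^{\circ\top}x_i^\circ,\qquad Z=\frac1n\sum_i|l'(t_i)|,\qquad \pi_i^r=\frac{|l'(t_i)|}{nZ}.$$

First-order optimality says that $v^\circ$ maximizes $v^\top\sum_i\pi_i^rx_i^\circ$ over the ball. That is,

$$\sum_i\pi_i^rt_i=r\Big\|\sum_i\pi^r_ix_i^\circ\Big\|_*.\tag{6}$$

**Lemma 2.** *If $\Gamma>0$, then as $r\to\infty$ we have $v^\circ/r\to u$, $Z/\mathcal L^\circ\to1$ and $\pi^r\to\pi^\star$.*

*Proof.* Comparison with $ru$ gives $\mathcal L^\circ\le e^{-r\Gamma}$. So $\min_it_i\ge r\Gamma-\log2n$ for large $r$, which proves the first two limits. It also gives $t_i=-\log\pi_i^r-\log(nZ)+o(1)$.

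Consequently $\pi^r_i\to0$ unless $u^\top x_i^\circ=\Gamma$. By (6), every limit point of $\pi^r$ lies in $\Pi$. Moreover,

$$\sum_i\pi_i^\star t_i\le r\Gamma\le\sum_i\pi_i^rt_i.$$

Writing $H$ for entropy, we obtain $H(\pi^\star)\le-\sum_i\pi_i^\star\log\pi_i^r\le H(\pi^r)+o(1)$, where the first step is Gibbs' inequality. The entropy maximizer on the convex set $\Pi$ is unique, so $\pi^r\to\pi^\star$. ∎

### A.3 Lemma for Analyzing the Mirror Map

For the rest of Appendix A, fix a dataset from Definition 2. For a fixed matrix $\Theta_0$, let $\mathcal W$ be the set of $W$ with

$$J(W)=\Theta_0+\lambda_1A_1+\lambda_2A_2,\qquad\lambda_1\in\mathbb R,\quad \lambda_2\ge0.$$

Linear independence gives $|\lambda_j|\le C(1+\|W\|^{p-1})$. A *limit direction* is a limit $D$ of $W/\|W\|$ along a sequence in $\mathcal W$ with $\|W\|\to\infty$. Along such a sequence $\lambda_j/\|W\|^{p-1}\to\mu_j$, where

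$$J(D)=\mu_1A_1+\mu_2A_2,\qquad\mu_2\ge0,\qquad\mu_1m_1(D)+\mu_2m_2(D)=\|D\|^p=1.\tag{7}$$

**Lemma 3.** *Let $\beta'=(1+\beta)/2$.*

*(a) For each $\mu\ge0$ there is a unique $Y_\mu$ with $m_1(Y_\mu)=1$ and $J(Y_\mu)-\mu A_2\in\mathbb RA_1$. The function $\phi(\mu)=m_2(Y_\mu)$ is strictly increasing, with $\phi(0)=\beta$. Also $U_P=Y_{\mu^\star}$ for some $\mu^\star\ge0$ with $\phi(\mu^\star)\ge P$, and equality holds if $\mu^\star>0$.*

*(b) There is $M_0>0$ such that, on $\mathcal W$, $m_1\ge M_0$ implies $m_2\ge\beta'm_1$.*

*(c) On $\mathcal W$, we have $\|W\|\le C(1+|m_1|+|m_2|)$ and $\|W\|\le C(1+|m_1|+\lambda_2^{q-1})$.*

*Proof.* (a) The conditions characterize the minimizer of the strictly convex, coercive function $\|Y\|^p/p-\mu m_2(Y)$ on $\{m_1=1\}$. By Lemma 1, $Y_0=W_{\rm mm}$. For $\mu\ne\mu'$, linear independence gives $Y_\mu\ne Y_{\mu'}$, so

$$0<\langle J(Y_\mu)-J(Y_{\mu'}),Y_\mu-Y_{\mu'}\rangle=(\mu-\mu')(\phi(\mu)-\phi(\mu')).$$

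The last assertion is the KKT system for $U_P$.

(b) Otherwise some limit direction has $m_1(D)\ge0$ and $m_2(D)\le\beta'm_1(D)$. If $m_1(D)=0$, this contradicts (7). If $m_1(D)>0$, then $D/m_1(D)=Y_\mu$ for some $\mu\ge0$, contradicting $\phi\ge\beta$.

(c) If either bound fails, some limit direction has $m_1(D)=0$ and $\mu_2m_2(D)=0$. This contradicts (7). ∎

### A.4 Lemmas for Analyzing (JointGD)

Fix a run of the algorithm. Constants may depend on this run, and $\Delta f=f(k+1)-f(k)$. Define

$$\omega_i=\tfrac14\big|l'(v^\top x_i(W))\big|,\qquad S(k)=\sum_{j<k}\sum_i\omega_i(j),\qquad\tau=(q-1)\log S.$$

**Lemma 4 (The Head).** *The sequence $\tau$ increases to infinity, and $\mathcal L$, $\Delta\tau$ and $\Delta W$ tend to zero. For large $k$, each of $\|v\|$, $a_j^\top v$, $v^\top x_i(W)$ and $\log k$ is $\asymp e^\tau$, and*

$$\eta_W(k)\Delta S\asymp e^{(P-1)\tau}\Delta\tau.\tag{8}$$

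*Proof.* We have $J(v(k))=J(v(0))+\eta_vS(k)\bar x(k)$, where $\bar x(k)\in K$ is the $\omega$-weighted average of the past features. If $S$ were bounded, then $v$ would be bounded and each $\omega_i$ bounded away from zero, a contradiction. So $S\to\infty$, and

$$v(k)=\eta_v^{q-1}e^{\tau}\big(J_*(\bar x(k))+o(1)\big).\tag{9}$$

By (1) and compactness of $K$, the quantities $\|v\|$, $a_j^\top v$ and $v^\top x_i(W)$ are $\asymp e^\tau$. Hence $\mathcal L\to0$ and

$$\exp(-Ce^\tau)\le\Delta S\le\exp(-ce^\tau).$$

The lower bound gives $S(k)\ge(k-C)\exp(-Ce^{\tau(k)})$, so $\log k\le Ce^\tau$. By the upper bound, the late steps $j<k$ with $ce^{\tau(j)}\ge2\log k$ add at most $1$ to $S(k)$. Thus $S(k)\le C(\log k)^{p-1}$, which means $e^\tau\le C\log k$. Now (8) follows from $\Delta\tau\asymp\Delta S/S$ and $S=e^{(p-1)\tau}$.

Finally, $\|\Delta J(W)\|_*\le Ce^\tau\Delta S$, so $\|J(W)\|_*\le Ce^{p\tau}$. The map $J_*$ is Hölder continuous if $q\le2$. If $q>2$, its Lipschitz constant on the relevant ball is $e^{O(\tau)}$. Since $\Delta S\le\exp(-ce^\tau)$, in both cases $\Delta W\to0$. ∎

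Fix a large $k_0$ and take $\Theta_0=J(W(k_0))$. Put $\xi_j=s_ja_j^\top v\asymp s_je^\tau$. Differentiating (2) shows that $W(k)\in\mathcal W$ for $k\ge k_0$, with

$$\Delta\lambda_1=\eta_W(k)\xi_1(1-s_1)(\omega_1-2\omega_2),\qquad\Delta\lambda_2=\eta_W(k)\xi_2(1-s_2)\omega_4>0.\tag{10}$$

All label margins diverge. So, up to a factor $1+o(1)$ in each entry,

$$(\omega_1,\omega_2,\omega_3,\omega_4)=\tfrac14e^{-b^\top v}\big(e^{\xi_1},e^{-\xi_1},e^{-\xi_1},e^{\xi_2}\big).\tag{11}$$

By (8) and (10),

$$\Delta\lambda_2\le Ce^{P\tau-m_2}\Delta\tau.\tag{12}$$

Given $\delta>0$, let $k'$ be the last time in $[k_0,k]$ with $m_2\le(P+\delta)\tau$, or $k'=k_0$ if there is none. The increments of $\lambda_2$ are bounded and $\sum e^{-\delta\tau}\Delta\tau<\infty$. Therefore

$$\lambda_2(k)\le\lambda_2(k')+C_\delta.\tag{13}$$

**Lemma 5 (Drift).** *There is $M_1\ge M_0$ such that, for large $k$ with $m_1\ge M_1$, we have $\xi_2\le\xi_1$ and the following.*

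*(a) If $\xi_1\ge1$, then $\Delta m_1\ge0$. Moreover, each entry of $J(W)$ in the support of $A_1$ moves by at least $ce^{P\tau-m_1}\Delta\tau$, with the sign of that entry of $A_1$.*

*(b) If $\xi_1\le1/4$, then $\Delta m_1\le0$.*

*Proof.* The constants in this proof do not depend on $M_1$. By Lemma 3(b), $\xi_2/\xi_1\le Ce^{-(\beta'-1)M_1}$, which is at most $1$ for large $M_1$. Then (11) gives $\omega_1\asymp\Delta S$ and

$$\omega_1-2\omega_2=\omega_1\big(1-2e^{-2\xi_1}+o(1)\big).$$

Since $2e^{-2}<1<2e^{-1/2}$, the increment $\Delta\lambda_1$ is positive in case (a) and negative in case (b). In both cases (8) and (10) give $|\Delta\lambda_1|\ge ce^{P\tau-m_1}\Delta\tau$. By (12),

$$\Delta\lambda_2\le Ce^{-(\beta'-1)M_1}|\Delta\lambda_1|.$$

Choose $M_1$ so large that $|\Delta\lambda_2A_2|\le\frac12|\Delta\lambda_1A_1|$ entrywise on the support of $A_1$. Each such entry of $J(W)$ then moves with the sign of $\Delta\lambda_1A_1$, by at least half its size. Since $J_*$ is entrywise increasing, $\Delta m_1$ has the sign of $\Delta\lambda_1$. ∎

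**Lemma 6 (Entrance).** *For all large $k$, $m_1\ge M_1$.*

*Proof.* For large $k$, the condition $m_1\in[M_1,M_1+1]$ implies $\xi_1\ge1$, and hence $\Delta m_1\ge0$. Also $\Delta m_1\to0$. It therefore suffices to show that $m_1\ge M_1$ infinitely often.

Suppose not. Then eventually $\xi_1\ge ce^\tau$ and $\omega_1-2\omega_2\ge\omega_1/2$, so both $\lambda_1$ and $\lambda_2$ increase. If both were bounded, $W$ would be bounded. Since $\omega_1+\omega_4\ge\Delta S/3$, equations (8) and (10) would give $\Delta\lambda_1+\Delta\lambda_2\ge ce^{P\tau}\Delta\tau$, which is not summable. So $\|W\|\to\infty$.

Every limit direction of the run has $\mu_1\ge0$ and $m_1(D)\le0$. By (7), $\mu_2m_2(D)\ge1$, and both factors are uniformly bounded. Hence, eventually,

$$m_2\ge c\|W\|,\qquad\lambda_2\ge c\|W\|^{p-1}.$$

In particular $\lambda_2\to\infty$ and $\lambda_1\le C\lambda_2$.

Apply (13) with $\delta=1$. The first bound gives $\|W(k')\|=O(\tau(k))$, so $\lambda_2(k)=O(\tau^{p-1})$. The second then gives $\|W(k)\|=O(\tau)$. Consequently $1-s_1\ge e^{-C\tau}$. Also $\xi_2=o(e^\tau)$, because $m_2\to\infty$. By (10) and (11),

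$$\Delta\lambda_1/\Delta\lambda_2\ge c\,e^{-C\tau}e^{\xi_1-\xi_2}\to\infty.$$

As $\lambda_2\to\infty$, this forces $\lambda_1/\lambda_2\to\infty$, a contradiction. ∎

**Lemma 7 (The First Logit Gap).** *We have $m_1\le\tau+O(1)$ and $\|W\|=O(\tau)$. There is $C_0>0$ such that, for every $\delta\in(0,P)$,*

$$m_1\ge f(\tau)-o(1),\qquad f(\tau):=\min\{\tau-C_0,\ (P-\delta)\tau\}.$$

*Proof.* Work after a large time $k_1$ from which Lemmas 5 and 6 apply. Then $\xi_1\asymp e^{\tau-m_1}$. Choose $C_0$ so that $m_1\ge\tau+C_0$ implies $\xi_1\le1/4$, and $m_1\le\tau-C_0$ implies $\xi_1\ge1$.

By Lemma 5(b), $m_1-\tau$ cannot increase while it exceeds $C_0$. Since $\Delta m_1\to0$, we get $m_1\le\tau+O(1)$.

Apply (13) with $\delta=1$. If $k'\ge k_1$, both gaps at time $k'$ are positive and $O(\tau(k))$. So $\|W(k')\|=O(\tau(k))$ by Lemma 3(c), and this bound is trivial if $k'<k_1$. Thus $\lambda_2(k)=O(\tau^{p-1})$, and Lemma 3(c) gives $\|W(k)\|=O(\tau)$.

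Now suppose $m_1(k)\le f(\tau(k))$. Let $[j,k]$ be the longest interval, with $j\ge k_1$, on which $m_1\le f(\tau)$. On this interval Lemma 5(a) applies. So $m_1$ is nondecreasing, and a fixed entry of $J(W)$ moves monotonically by at least $ce^{\delta\tau}\Delta\tau$ per step. Summing, and using $\|W\|=O(\tau)$, gives

$$e^{\delta\tau(k)}-e^{\delta\tau(j)}\le C\tau(k)^{p-1}.$$

Hence $\tau(k)-\tau(j)\to0$. In particular $j>k_1$ for large $k$, so $m_1(j-1)>f(\tau(j-1))$. Since $\Delta m_1$ and $\Delta\tau$ vanish, $m_1(k)\ge m_1(j)\ge f(\tau(k))-o(1)$. ∎

## Appendix B. Proofs of Theorem 1, Remark 1 and Corollary 1

*Proof of Theorem 1.* Let $W^\star=R\Xi W_{\rm mm}$ and $\varepsilon^\star=Te^{-\Xi R}$. By optimality and (3),

$$\mathcal L(v,W)\le\mathcal L(ru,W^\star)\le\exp(-r\Gamma+rB\varepsilon^\star)\to0.$$

Together with Assumption 1, this eventually gives

$$r\Gamma-rB\varepsilon^\star-\log 2n\le\min_iv^\top x_i(W)\le r\Gamma-r\nu\varepsilon(W).$$

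So $\nu\varepsilon(W)\le B\varepsilon^\star+(\log2n)/r$, and (3) yields the lower bound on $m(W)$. Also $\min_i(v/r)^\top x_i^\circ\to\Gamma$, so $v/r\to u$.

If $\rho\ge\Xi$, then $m(W/R)\to\Xi$, and uniqueness gives $W/R\to\Xi W_{\rm mm}$. From now on let $\rho<\Xi$. Then $r\varepsilon^\star\to0$ and $m(W)\ge\log r-O(1)$.

**Case 1: $\rho>\rho_+$.** Choose $\kappa>0$ with $\rho(\kappa)<\rho$. Since $m(W)\to\infty$ and $m(W)/\|W\|\ge\rho-o(1)$, eventually $G(W)>\kappa$. Convexity of $l$, (6), Lemma 2 and (4) give

$$\begin{aligned}\mathcal L(v,W)&\ge\mathcal L^\circ+Z\sum_i\pi_i^r\big(t_i-v^\top x_i(W)\big)\\&\ge\mathcal L^\circ+Z\sum_i\pi_i^r\,v^\top\big(x_i^\circ-x_i(W)\big)\ \ge\ \mathcal L^\circ+\tfrac\kappa2Zre^{-m(W)}.\end{aligned}$$

On the other hand, (3) and (5) give $\mathcal L(v,W)\le\mathcal L(v^\circ,W^\star)\le\mathcal L^\circ+CZr\varepsilon^\star$. Hence $m(W)\ge\Xi R-O(1)$, and again $W/R\to\Xi W_{\rm mm}$.

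**Case 2: $\rho<\rho_-$.** Choose $\kappa<0$ with $\rho(\kappa)>\rho$. There are matrices $W_j$ with $m(W_j)\to\infty$, $G(W_j)\le\kappa$ and $W_j/\|W_j\|\to D$, where $m(D)>\rho$. For $(i,t)\notin F(D)$, we have $\langle A_{it},W_j\rangle-m(W_j)\to\infty$.

Fix $j$ so large that $m(W_j)$ is attained in $F(D)$, and the terms of $G(W_j)$ outside $F(D)$ have total absolute value at most $|\kappa|/3$. For $s\ge0$, we have $m(W_j+sD)=m(W_j)+s\,m(D)$. Along this ray, the terms of $G$ in $F(D)$ are constant and the others shrink in absolute value. Thus $G(W_j+sD)\le\kappa/3$.

For a constant $N>0$, choose $W'$ on this ray with $m(W')=\log r+N$. Then

$$\|W'\|=(\log r)/m(D)+O(1)\le R$$

eventually. By (3), (4), (5) and Lemma 2,

$$\mathcal L(v^\circ,W')\le\mathcal L^\circ+Z\big[e^{-N}(\kappa/3+o(1))+Ce^{-2N}\big],$$

with $C$ independent of $N$. Fix $N$ large. Since $Z/\mathcal L^\circ\to1$, we get $\mathcal L(v,W)\le(1-c)\mathcal L^\circ$.

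However, (3) and (5) give $\mathcal L(v,W)\ge e^{-rB\varepsilon(W)}\mathcal L^\circ$. So $r\varepsilon(W)\ge c$, and (3) gives $m(W)\le\log r+O(1)$. ∎

*Proof of Remark 1.* A diagonal argument gives $W_j$ with $m(W_j)\to\infty$, $\limsup G(W_j)\le0$ and $W_j/\|W_j\|\to D$, where $m(D)\ge\rho_+>0$. The terms outside $F(D)$ vanish in the limit, so $\kappa(D)\le0$. By hypothesis, $\kappa(D)<0$. Hence, for some $V$, $G(V+sD)$ has a negative limit as $s\to\infty$. Therefore $\rho_-\ge m(D)\ge\rho_+$. ∎

*Proof of Corollary 1.* Let $m(W_j)\to\infty$, and let $\pi^j$ attain $\Gamma(W_j)$. Pass to a subsequence with $\pi^j\to\pi$. By (3), $\pi\in\Pi$. Assumption 1 and (4) give

$$\Gamma-\nu\varepsilon(W_j)\ge u^\top\sum_i\pi_i^jx_i(W_j)\ge\Gamma-e^{-m(W_j)}\big(G_\pi(W_j)+o(1)\big).$$

By (3), $G_\pi(W_j)\ge\nu/2-o(1)$.

If $\Pi$ is a single point, then $G=G_\pi$. Otherwise all $g_{it}\ge0$. The support of $\pi^\star$ contains that of $\pi$, because $-t\log t$ has infinite slope at zero. So $G\ge cG_\pi$, where $c$ is the smallest positive entry of $\pi^\star$.

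In either case $\rho(\kappa)=-\infty$ for small $\kappa>0$, so $\rho_+=-\infty$. Apply Theorem 1 along subsequences on which $(\log r)/R$ converges in $[0,\infty]$. ∎

## Appendix C. Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* All $x_i^\circ$ equal $b$. Hence $\Gamma=\|b\|_*>0$, $u=J_*(b)/\|J_*(b)\|$, and $\pi^\star$ is uniform. At $x=b-sa_j$ with $s\in[0,1]$, conditions (1) give

$$\frac{d}{ds}\|b-sa_j\|_*=-\frac{a_j^\top J_*(x)}{\|x\|_*^{q-1}}\le-\nu$$

for some $\nu>0$. Therefore $\Gamma(W)\le\min\{\|x_1\|_*,\|x_4\|_*\}\le\Gamma-\nu\max\{s_1,s_2\}$.

By Hölder's inequality, the smallest matrix with $m_1\ge1$ is $J_*(A_1)/\|A_1\|_*^q$, of norm $1/\|A_1\|_*$. It has $m_2=\beta>1$, so it is $W_{\rm mm}$. Finally,

$$G(sW_{\rm mm})=\tfrac14\big(-u^\top a_1+e^{-(\beta-1)s}u^\top a_2\big)\to-\tfrac14u^\top a_1<0.$$

Thus $\rho_-\ge\Xi$. ∎

*Proof of Theorem 2.* The case $\rho\ge\Xi$ is in Theorem 1, so let $\rho<\Xi$. Eventually $a_2^\top v>0$. The loss then decreases strictly in $m_2$ when $v$ and $m_1$ are fixed. So $W$ maximizes $m_2$ over

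$$\{W':\|W'\|\le R,\ m_1(W')=m_1(W)\}.$$

This set contains $m_1(W)W_{\rm mm}$, and hence $m_2(W)\ge\beta m_1(W)$. Theorem 1 and Lemma 1 now give $m_1(W)=m(W)=\log r+O(1)$.

The function $t\mapsto\max\{m_2(V):\|V\|\le1,\ m_1(V)=t\}$ is concave on $[-\Xi,\Xi]$, so it is continuous at $\rho$. Every limit point of $W/R$ therefore solves the problem defining $V_\rho$. Since $m_2$ is not constant on the hyperplane $m_1=\rho$, every solution has norm $1$. Strict convexity of the ball makes the solution unique. Its margin is $\lim m(W/R)=\rho$. ∎

## Appendix D. Proof of Theorem 3

*Proof.* Lemma 4 gives $\mathcal L\to0$, $\|v\|\asymp\log k$ and $\tau=\log\log k+O(1)$. By Lemmas 7 and 3(b), both logit gaps diverge. Hence $\varepsilon(W)\to0$ and $x_i(W)\to b$. Since $S\to\infty$, we have $\bar x(k)\to b$, and (9) gives $v/\|v\|\to u$. It remains to identify the limit of $W$.

**Case 1: $P\le1$.** Choose $\delta>0$ with $\beta'(P-\delta)>P+\delta$. Lemmas 7 and 3(b) give $m_2>(P+\delta)\tau$ eventually. By (13), $\lambda_2$ is bounded. So every limit direction has $\mu_2=0$ and $m_1(D)\ge0$. By (7), it equals $\Xi W_{\rm mm}=U_P/\|U_P\|$.

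**Case 2: $P>1$.** Lemma 7 with $\delta=P-1$ gives $m_1=\tau+O(1)$. Thus $\xi_2\le\xi_1=O(1)$, and $\omega_4\asymp\Delta S$ by (11). Now (8) and (10) give

$$\Delta\lambda_2\asymp e^{P\tau-m_2}\Delta\tau.\tag{14}$$

Let $\mu(k)=\lambda_2/\tau^{p-1}$. Both $\mu(k)$ and $W/\tau$ are bounded. Along any subsequence with $\mu(k)\to\mu$, every limit point of $W/\tau$ satisfies the conditions defining $Y_\mu$. So along that subsequence,

$$W/\tau\to Y_\mu,\qquad m_2/\tau\to\phi(\mu).\tag{15}$$

It suffices to prove that $\mu(k)\to\mu^\star$.

For the upper bound, take $\mu'>\mu^\star$ and $\delta>0$ with $P+\delta<\phi(\mu')$. By (15), every sufficiently late time with $m_2\le(P+\delta)\tau$ has $\mu\le\mu'$. Then (13) gives $\lambda_2(k)\le\mu'\tau(k)^{p-1}+O(1)$. Hence $\limsup\mu(k)\le\mu^\star$, which finishes the proof if $\mu^\star=0$.

For the lower bound, let $\mu^\star>0$, so that $\phi(\mu^\star)=P$. Suppose $\mu(k)\le\mu''<\mu^\star$ for infinitely many $k$. Choose $\mu'\in(\mu'',\mu^\star)$ and $\delta>0$ with $\phi(\mu')<P-\delta$.

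For such a large $k$, consider the times $j\le k$ with $\tau(j)\ge\tau(k)-1$. Since $\lambda_2$ increases, $\mu(j)\le\mu'$ at these times. By (15), $m_2(j)\le(P-\delta)\tau(j)$. Summing (14) over them gives $\lambda_2(k)\ge ce^{\delta\tau(k)}$, which contradicts $\lambda_2=O(\tau^{p-1})$.

Therefore $\mu(k)\to\mu^\star$ and $W/\tau\to U_P$. ∎

## Appendix E. Proof of Theorem 4

*Proof.* Since $w\ne w_0$, Hölder's inequality is strict and $\zeta<1$. For small $t>0$, set

$$z=e_1,\qquad a_1=J(w_0),\qquad a_2=p\,a_1+t\big(J(w)-a_1/\zeta\big).$$

The vectors $a_1,a_2$ are linearly independent because $w\ne\pm w_0$. We have $\|a_1\|_*=1$ and

$$\beta=a_2^\top w_0=p+t\big(J(w)^\top w_0-1/\zeta\big)\in(1,p).$$

Take $b=Na_1$ with $N$ large, so that (1) holds. Lemma 1 gives Assumption 1, $W_{\rm mm}=w_0e_1^\top$ and $\Xi=1$.

The matrix $U=we_1^\top/\zeta$ has $m_1(U)=1$ and $m_2(U)=p$. Moreover, $J(U)$ is a linear combination of $A_1$ and $A_2$ in which $A_2$ has coefficient $\zeta^{1-p}/t>0$. These are the KKT conditions of Definition 3 with $P=p$, so $U=U_p$.

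Theorem 3 with $\gamma=0$ gives the limit $we_1^\top$. Its token margin is $\min\{\zeta,p\zeta\}=\zeta$. ∎
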